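\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Finite Completability of Low-Tucker-Rank Tensors: Counterexamples and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ashraphijuo, Aggarwal and Wang asserts that a generic tensor with prescribed Tucker rank components has finitely many completions exactly when its sampling pattern satisfies a counting condition. This equivalence is false, so it cannot be reproved at full strength. Sufficiency fails for a known $5\times5$ matrix pattern. Under the intended reading of the hypotheses, both directions also fail for tensors with two prescribed rank components. We give short proofs of corrected statements. With one prescribed component, the count is always necessary, and it is sufficient when the counted entries lie in different columns. The proof of sufficiency consists of differentiating a single linear relation. The probabilistic theorem that was deduced from the false equivalence is nevertheless true for tensors that are generic subject to the prescribed ranks. We prove it, with fewer samples, by averaging over permutations of the indices. The same averaging shows that $O(D\log D)$ random entries determine a generic tensor of fixed order with $D$ degrees of freedom uniquely.
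\end{abstract}

\begin{IEEEkeywords}
Low-rank tensor completion, Tucker rank, finite completion, unique completion, algebraic independence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{tensor} of low Tucker rank has far fewer degrees of freedom than entries. This is why one can hope to restore the missing entries of multiway data such as images and videos. Whatever algorithm is used, the hope is justified only if the observed entries leave few candidates. A sampling pattern is called finitely completable if, for a generic tensor, it leaves finitely many.

For matrices, finite completability is decided by the rank of a Jacobian \cite{SC,KTT}. Pimentel-Alarc\'on, Boston and Nowak \cite{PBN} gave a counting criterion for rank $r$, which in the revised version of their paper assumes $r+1$ observations in each column. Tsakiris \cite{Tsa} showed that a count of this kind is necessary for all patterns. Using an idea of Amini, he also obtained the simplest proof known to us of sufficiency for $r+1$ observations per column. It combines the Edmonds--Fulkerson base-packing theorem, the Sturmfels--Zelevinsky coordinates on the Grassmannian, and semicontinuity of fiber dimension. Nicklasson and Tsakiris \cite{NT} showed that the count is not sufficient in general. For each fixed rank, arbitrary matrix patterns can now be tested in deterministic polynomial time by other means \cite{Tyo}. For random patterns, Kir\'aly and Theran \cite{KT} obtained finite completability of matrices within a logarithmic factor of the dimension, and Hamaguchi and Tanigawa \cite{HT} obtained unique completability of tensors of constant CP rank.

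Ashraphijuo, Aggarwal and Wang \cite{AAW} stated an extension of the criterion of \cite{PBN} to Tucker rank, with no bound on the number of observations in a column, and derived probabilistic guarantees from it. We revisit their three problems.

\begin{itemize}
\item {\bf Problem (i):} Which patterns are finitely completable?

The answer given in \cite[Theorem 3]{AAW} is false (Examples \ref{ex1}--\ref{ex3}), and no condition on its constraint tensor alone can be correct (Remark \ref{norepair}). For one prescribed rank component, Theorem \ref{det} proves its ``only if'' half in full, and its ``if'' half under one additional hypothesis. These two statements are essentially those of \cite{PBN,Tsa}. Our contribution is a proof of sufficiency that needs only linear algebra and the product rule. We do not obtain a combinatorial characterization for several rank components.

\item {\bf Problem (ii):} How many random samples give finite completability?

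Theorem \ref{col} proves \cite[Theorem 5]{AAW} with a smaller threshold and fewer hypotheses. It uses neither the constraint tensor nor any form of Hall's theorem. Theorem \ref{ber} treats independent sampling.

\item {\bf Problem (iii):} How many random samples give unique completability?

By Theorem \ref{uni}, about twice as many suffice.
\end{itemize}

Section \ref{back} fixes notation, states the claim of \cite{AAW} and refutes it. Sections \ref{secdet}, \ref{secprob} and \ref{secuni} treat the three problems in turn. Section \ref{num} gives a numerical comparison, and Section \ref{conc} concludes.

\section{Background}\label{back}

\subsection{Preliminaries and Notations}

Write $[n]=\{1,\dots,n\}$. A \emph{location} is a tuple $e=(e_1,\dots,e_d)\in[n_1]\times\dots\times[n_d]$, and a sampling pattern $\Omega$ is a set of locations. Fix $0\le j<d$. For $i>j$ we prescribe the rank $r_i\ge1$ of the $i$-th matricization, and for $i\le j$ we put $r_i=n_i$. For $i>j$ we assume $r_i\le n_i$ and $r_i\le\prod_{h\ne i}r_h$, since otherwise no tensor has these ranks. Set
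\[
N=\prod_{i\le j}n_i,\quad M=\prod_{i>j}n_i,\quad R=\prod_{i>j}r_i,\quad \sigma=\sum_{i>j}r_i^2,\quad D=NR-\sigma+\sum_{i>j}n_ir_i .
\]
\emph{Rows} and \emph{columns} of a tensor are those of its $N\times M$ unfolding.

The real tensors whose ranks are at most the prescribed ones are those of the form
\begin{equation}\label{tucker}
\mathcal U=\mathcal C\times_{j+1}\mathbf T_{j+1}\cdots\times_d\mathbf T_d,\qquad
\mathcal C\in\mathbb R^{r_1\times\dots\times r_d},\quad \mathbf T_i\in\mathbb R^{r_i\times n_i}.
\end{equation}
A \emph{completion} of $\mathcal U$ is a real tensor with the prescribed ranks that agrees with $\mathcal U$ on $\Omega$. We call $\Omega$ \emph{finitely} (\emph{uniquely}) \emph{completable} if almost every $\mathcal U$ has finitely many completions (one completion). Here ``almost every'' refers to Lebesgue measure on the parameters in \eqref{tucker}. Thus the whole core is generic, as in the dimension counts of \cite{AAW}. We make no claim about the null set of tensors with further rank deficiencies in the first $j$ modes.

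Almost always the leading $r_i\times r_i$ block of each $\mathbf T_i$ is invertible and can be absorbed into $\mathcal C$. We may therefore normalize $\mathbf T_i=[\,\mathbf I\ \ {*}\,]$, leaving a vector $\theta$ of $D$ free parameters. This changes neither the null sets nor the polynomial identities among the entries. Regard each entry $u_e$ as a polynomial in $\theta$. Let $K_S$ be the field generated over $\mathbb R$ by the $u_e$ with $e\in S$, and let $K$ be the field generated by all entries.

Call $[r_1]\times\dots\times[r_d]$ the \emph{corner}. For $r_i<x\le n_i$, the \emph{$(i,x)$-arm} consists of the locations with $e_i=x$ and $e_h\le r_h$ for all $h\neq i$. The next two lemmas are standard; compare the cross scheme of \cite{Zha} for the first and \cite{KTT} for the second.

\begin{lemma}\label{cross}
If $S$ contains the corner and at least $r_i$ locations of every $(i,x)$-arm, then $K_S=K=\mathbb R(\theta)$. In particular, $K$ has transcendence degree $D$, and $K=K_B$ for some set $B$ of $D$ locations.
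\end{lemma}

\begin{proof}
The corner entries are the entries of $\mathcal C$. Any $r_i$ entries of the $(i,x)$-arm are linear forms in column $x$ of $\mathbf T_i$. Their coefficient matrix consists of $r_i^2$ distinct entries of $\mathcal C$, so it is invertible, and we can solve for that column. The corner and $r_i$ locations from each arm number $D$ in total.
\end{proof}

We use the Jacobian criterion: real polynomials are algebraically independent if and only if their gradients are linearly independent over the field of rational functions.

\begin{lemma}\label{field}
$\Omega$ is finitely completable if and only if $K$ is algebraic over $K_\Omega$, that is, if and only if $\Omega$ contains $D$ algebraically independent entries. If $K_\Omega=K$, then $\Omega$ is uniquely completable.
\end{lemma}

\begin{proof}
If $u_e$ is algebraic over $K_\Omega$, it is a root of a nonzero polynomial whose coefficients are polynomials in the observed entries. This identity holds for all tensors \eqref{tucker}, and its leading coefficient is nonzero at almost every $\mathcal U$. So the completions take finitely many values at $e$. If $u_e\in K_\Omega$, the polynomial can be taken linear, and there is one value.

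If $K$ is not algebraic over $K_\Omega$, the map $\theta\mapsto(u_e)_{e\in\Omega}$ has constant rank less than $D$ near almost every $\theta$. It is then constant along a curve through $\theta$. Nearby points of this curve give tensors with the prescribed ranks, and these are distinct by Lemma \ref{cross}.
\end{proof}

\subsection{Problem Statement and a Counterexample}

Let $j\ge1$. Assumption $B_j$ of \cite{AAW} is $N\ge\sum_{i>j}r_i$. Assumption $A_j$ asks for a set $A\subseteq\Omega$ of $\sum_{i>j}n_ir_i$ locations, which we call \emph{anchors}. For all nonempty $S_i\subseteq[n_i]$, $i>j$, at most $\sum_{i>j}|S_i|r_i$ anchors may lie in the region determined by the $S_i$. This region has two readings.
\begin{itemize}
\item \emph{As printed}, it is a union: $e_i\in S_i$ for some $i>j$.
\item \emph{As intended}, judging by \cite[Example 2]{AAW}, it is a box: $e_i\in S_i$ for all $i>j$.
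\end{itemize}
For $j=d-1$, both say that each column has exactly $r_d$ anchors. For $j<d-1$, the printed reading forces $n_i=1$ for every $i>j$: take $|S_i|=1$ and $S_h=[n_h]$ for $h\ne i$. So, apart from tensors with a single column, the printed assumption covers only $j=d-1$.

For $e\in\Omega\setminus A$, let $\omega_e$ consist of the row of $e$ and the rows of the anchors in the column of $e$. The sets $\omega_e$ are the supports of the slices of the \emph{constraint tensor} of \cite{AAW}. Put $m(F)=|\bigcup_{e\in F}\omega_e|$. Form the list in which each $r_i$, $i>j$, is repeated $r_i$ times, and let $g(m)$ be the sum of its $m$ largest terms, or $\sigma$ if it has fewer than $m$ terms.

\smallskip
\noindent\underline{\emph{Condition (C)}}: There is a set $E\subseteq\Omega\setminus A$ with $|E|=NR-\sigma$ such that
\begin{equation}\label{count}
|F|\le R\,m(F)-g(m(F))\qquad\text{for every nonempty }F\subseteq E .
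\end{equation}

Theorem 3 of \cite{AAW} claims that, under $A_j$ and $B_j$, the pattern $\Omega$ is finitely completable if and only if (C) holds. The following pattern refutes this under both readings and for every choice of anchors. It appears in \cite[Example 5.5]{KNN}, and \cite[Example 3.5]{NT} uses it against the count of \cite{Tsa}.

\begin{example}\label{ex1}
Let $d=2$, $j=1$, $r_2=2$, and observe the positions marked $1$ in
\[
\begin{pmatrix}1&1&1&0&0\\1&1&1&0&0\\1&1&0&1&1\\0&0&1&1&1\\0&0&1&1&1\end{pmatrix}.
\]
Choose any two anchors in each column. There remain $NR-\sigma=6$ locations. Their sets $\omega_e$ are $\{1,2,3\}$ twice, $\{3,4,5\}$ twice, and two different triples in $\{1,2,4,5\}$. Three rows contain at most two of these sets, four rows at most four, and five rows six. Hence $|F|\le2m(F)-4$, which is (C).

Write the generic matrix as $u_{ax}=c_a^\top t_x$ with $c_a,t_x\in\mathbb R^2$. Choose nonzero $v\perp c_3$ and $w\perp t_3$, and let $\mathbf G=\mathbf I+s\,vw^\top$ for small $s$. Replace $c_a^\top$ by $c_a^\top\mathbf G$ and $t_a$ by $\mathbf G^{-1}t_a$ for $a=4,5$. Since $c_3^\top\mathbf G=c_3^\top$ and $\mathbf Gt_3=t_3$, the blocks $\{1,2,3\}^2$ and $\{3,4,5\}^2$ do not change, and they cover $\Omega$. But $u_{41}$ changes by $s(c_4^\top v)(w^\top t_1)$, which is nonzero for $s\neq0$. So there are infinitely many completions.
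\end{example}

The step of \cite{AAW} that fails is its Lemma 3, by which a dependent family of constraints must contain a subfamily with more members than unknowns. The six constraints above contain no such subfamily.

\section{Deterministic Conditions for Finite Completability}\label{secdet}

We first prove the corrected theorem for $j=d-1$. We then show that for $j<d-1$, under the intended reading, (C) is neither sufficient nor necessary.

\subsection{One Prescribed Rank Component}

Let $j=d-1$ and $r=r_d$. The unfolding is a product $\mathbf C\mathbf T$ of an $N\times r$ and an $r\times M$ matrix, and $D=rM+r(N-r)$. Each $\omega_e$ has $r+1$ elements, so (C) asks for $|E|=r(N-r)$ and
\begin{equation}\label{count1}
|F|\le r\,(m(F)-r)\qquad\text{for every nonempty }F\subseteq E .
\end{equation}

\begin{theorem}\label{det}
Let $j=d-1$, let $A_j$ and $B_j$ hold, and fix any set $A$ of anchors.

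(a) If $\Omega$ is finitely completable, then (C) holds.

(b) If (C) holds with a set $E$ that meets each column at most once, then $\Omega$ is finitely completable. For $r=1$ this restriction on $E$ is not needed.

In particular, (C) is necessary and sufficient if no column has more than $r+1$ observed entries.
\end{theorem}

\begin{proof}
(a) For generic $\mathbf C$, the anchors take arbitrary values as $\mathbf T$ varies, so they are algebraically independent. By Lemma \ref{field} they extend to an independent set $A\cup E\subseteq\Omega$ of size $D$. Suppose that a nonempty $F\subseteq E$ meets $c$ columns. Together with the $rc$ anchors of these columns, it lies in an $m(F)\times c$ submatrix. Normalizing $r$ of the corresponding rows of $\mathbf C$ to the identity describes this submatrix by $r(m(F)-r)+rc$ parameters. Independence now gives \eqref{count1}.

(b) Since $|A\cup E|=D$, it suffices to show that these entries are algebraically independent. Suppose not. We work over the field $L$ of rational functions in all entries of $\mathbf C$ and $\mathbf T$, without normalization. Any $r$ rows of $\mathbf C$ are independent. So for $e\in E$ there is a vector $w_e$, unique up to a factor, with support $\omega_e$ and $\mathbf C^\top w_e=0$. Let $t_e$ be the column of $\mathbf T$ indexed by the column of $e$.

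By the Jacobian criterion, the gradients of the entries in $A\cup E$ satisfy a linear relation. Its coefficients form a nonzero matrix $\mathbf S$, supported on $A\cup E$, with $\mathbf C^\top\mathbf S=0$ and $\mathbf S\mathbf T^\top=0$. By the first equation, each column of $\mathbf S$ is a combination of the $w_e$ belonging to that column: after clearing its entries in $E$, what remains is supported on $r$ anchors and must vanish. By the second equation, the matrices $w_et_e^\top$ are then linearly dependent. Take a minimal dependent family $F\subseteq E$, and rescale the $w_e$ so that
\begin{equation}\label{rel}
\sum_{e\in F}w_et_e^\top=0 .
\end{equation}
By minimality, this is the only relation in the family up to a factor.

Discard the rows outside $\bigcup_{e\in F}\omega_e$, and let $W\subseteq L^{m(F)}$ be the span of the $w_e$, $e\in F$. We prove
\begin{equation}\label{goal}
|F|>r\dim W\qquad\text{and}\qquad \dim W\ge m(F)-r ,
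\end{equation}
which contradicts \eqref{count1}. Let a dot denote the derivative with respect to one parameter. Then $\dot w_e$ is supported in $\omega_e$, and the product rule gives
\begin{equation}\label{diff}
\mathbf C^\top\dot w_e=-\dot{\mathbf C}^\top w_e,\qquad
\sum_{e\in F}\bigl(\dot w_et_e^\top+w_e\dot t_e^\top\bigr)=0 .
\end{equation}

\emph{Varying $\mathbf T$.} For $r=1$, the first inequality in \eqref{goal} follows at once from \eqref{rel}. Otherwise fix $f\in F$ and $s\in[r]$, and differentiate with respect to $t_f(s)$. Since $\dot{\mathbf C}=0$, each $\dot w_e$ is a multiple of $w_e$. The vector $\dot t_f$ is the unit vector $\delta_s$. All other $\dot t_e$ vanish, because the elements of $F$ lie in different columns. By \eqref{diff}, $w_f\delta_s^\top$ lies in the span of the $w_et_e^\top$, which has dimension $|F|-1$. As $f$ and $s$ vary, the matrices $w_f\delta_s^\top$ span a space of dimension $r\dim W$. This proves the first inequality.

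\emph{Varying $\mathbf C$.} Let $z\in W^\perp$. On the $r+1$ rows of $\omega_e$, the columns of $\mathbf C$ span the hyperplane orthogonal to $w_e$. So $z$ agrees on $\omega_e$ with $\mathbf Cy_e$ for some $y_e\in L^r$. Differentiate with respect to $\mathbf C(a,s)$. The first equation in \eqref{diff} gives
\[
z^\top\dot w_e=y_e^\top\mathbf C^\top\dot w_e=-y_e^\top\dot{\mathbf C}^\top w_e=-y_e(s)\,w_e(a).
\]
Multiplying the second equation by $z^\top$ therefore gives $\sum_e y_e(s)w_e(a)t_e^\top=0$. This holds for every row $a$, so
\[
\sum_{e\in F}y_e(s)\,w_et_e^\top=0 .
\]
By the uniqueness of \eqref{rel}, $y_e(s)$ does not depend on $e$. Hence all $y_e$ equal one vector $y$, and $z=\mathbf Cy$. Thus $\dim W^\perp\le r$, which is the second inequality.
\end{proof}

\begin{remark}
The matrix $\mathbf S$ is a stress in the sense of \cite{SC,KTT}, and the study of the kernel of a stress comes from global rigidity \cite{GHT}. The step that varies $\mathbf T$ is a form of Lov\'asz's argument on generic points of subspaces \cite{Lov}.
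\end{remark}

\begin{remark}\label{norepair}
In Example \ref{ex1}, only one column meets $E$ twice, so the restriction in (b) admits no exception in general. Moreover, no other condition on the constraint tensor can replace (C). Append to that example a sixth column observed in rows $1$ and $2$. The slices are unchanged, and there are still infinitely many completions. Alternatively, observe the third column only on the first of its two sets $\omega_e$, and the sixth column on the second. This $5\times6$ pattern has the same slices, and it is finitely completable by (b).
\end{remark}

\subsection{Several Prescribed Rank Components}

In the next two examples $j=1$, Assumption $A_1$ has its intended reading, and Assumption $B_1$ holds. Both work for every choice of anchors.

\begin{example}[(C) is not sufficient, for any ranks]\label{ex2}
Let $d\ge3$, take any $r_2,\dots,r_d$, and put $\rho=\sum_{i\geq 2}r_i$. Let $n_1=N=\rho+1$ and $n_2=\dots=n_d=NR$. Observe all entries of the diagonal columns $(x,\dots,x)$ and nothing else. An anchor set must have exactly $\rho$ elements in each of these columns. Any such choice is admissible, because a box contains at most $\min_i|S_i|$ diagonal columns. Every $\omega_e$ equals $[N]$, so the right side of \eqref{count} is always $NR-\sigma$, and (C) holds.

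Now multiply the first column of $\mathbf T_d$ by $s\ne0$ and the first column of $\mathbf T_{d-1}$ by $1/s$. The observed entries do not change, while column $(2,\dots,2,1)$ is multiplied by $s$. So there are infinitely many completions.
\end{example}

\begin{example}[(C) is not necessary]\label{ex3}
Take size $3\times2\times3$ and $r_2=r_3=1$, so that $u_{axy}=c_av_xw_y$ with $v_1=w_1=1$. Observe
\[
(1,1,1),\ (1,1,2),\ (1,1,3),\ (1,2,1),\ (2,2,2),\ (3,2,3).
\]
These entries determine $c_1,w_2,w_3,v_2,c_2,c_3$ in turn, so the pattern is uniquely completable. It has one entry in each column. Any five entries are admissible anchors, since $|S_2||S_3|\le|S_2|+|S_3|$ for every box but the full one, whose bound is $5$. Condition (C) needs $NR-\sigma=1$ further location $e$. But $|\omega_e|=1$, and \eqref{count} reads $1\le0$.
\end{example}

\section{Probabilistic Conditions for Finite Completability}\label{secprob}

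The proof of \cite[Theorem 5]{AAW} relies on the sufficiency of (C). We replace it by a direct argument: on average, each random entry removes at least a fraction $1/D$ of the remaining uncertainty. We consider two sampling models, each with an expected sample size $\mu$.
\begin{itemize}
\item \emph{Independent sampling:} each location is observed independently with probability $p$, and $\mu=pNM$.
\item \emph{Column sampling:} each column is observed on a uniformly random set of $l$ rows, independently of the other columns, and $\mu=lM$. This is the model of \cite{PBN} that underlies \cite[Theorem 5]{AAW}.
\end{itemize}
Further observations can only remove completions. Throughout, $0<\epsilon<1$ and $\log$ is the natural logarithm.

\subsection{An Averaging Lemma}

Let $\phi(S)$ denote either $\trdeg(K/K_S)$ or $\log_2[K:K_S]$. The second choice is used only in Section \ref{secuni}. The following argument is modeled on random sampling in matroids and polymatroids \cite{Kar,CCV}, with symmetry taking the place of disjoint bases.

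\begin{lemma}\label{avg}
If $\phi(S)<\infty$, then in both sampling models $\mathbb E\,\phi(S\cup\Omega)\le\exp(-\mu/D)\,\phi(S)$.
\end{lemma}

\begin{proof}
For every set $S'$ of locations,
\begin{equation}\label{sub}
\phi(S)-\phi(S\cup S')\le\sum_{e\in S'}\bigl(\phi(S)-\phi(S\cup\{e\})\bigr).
\end{equation}
Indeed, the left side is the transcendence degree, or the logarithm of the degree, of $K_{S\cup S'}$ over $K_S$, and both are subadditive in the generators.

Let $\pi$ permute the indices of each mode uniformly and independently. It preserves the set of tensors \eqref{tucker}, hence also the identities among their entries. So the set $B$ of Lemma \ref{cross} satisfies $K_{\pi B}=K$, and each of the $D$ elements of $\pi B$ is a uniformly random location. Take $S'=\pi B$ in \eqref{sub} and average. For a uniformly random location $e$, this gives
\[
\mathbb E\,\phi(S\cup\{e\})\le(1-1/D)\,\phi(S).
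\]
Thus $k$ independent uniform draws give the factor $(1-1/D)^k$. If $k$ is Poisson with mean $\mu$, the mean of this factor is $\exp(-\mu/D)$.

For $\mu=pNM$, the Poisson sample contains each location independently with probability $1-\exp(-p)\le p$. Since $\phi$ is nonincreasing, this settles independent sampling.

For $\mu=lM$, the Poisson sample is a union of independent batches, $l$ for each column. Each batch consists of a Poisson number, with mean $1$, of uniform draws from its column. Given all other batches, \eqref{sub} shows that a batch lowers $\phi$ by no more, in expectation, than a single draw from that column. So we may replace the batches by single draws, one at a time. Finally, the $l$ draws in a column can be enlarged to a uniformly random $l$-set.
\end{proof}

\subsection{Sufficient Sampling Rates}

\begin{theorem}\label{ber}
In both models, $\Omega$ is finitely completable with probability at least $1-D\exp(-\mu/D)$. In particular, independent sampling succeeds with probability at least $1-\epsilon$ if
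\[
p\ge\frac{D}{n_1\cdots n_d}\log\frac D\epsilon .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{field}, failure means $\trdeg(K/K_\Omega)\ge1$. Apply Lemma \ref{avg} with $S=\emptyset$, and then Markov's inequality.
\end{proof}

Fewer than $D$ entries never suffice, so only the logarithm can be improved. Under column sampling, the threshold can be made independent of $n_{j+1},\dots,n_d$.

\begin{theorem}\label{col}
Let $j\ge1$, $\sigma\le R$ and $M\ge NR-\sigma$. Under column sampling with
\begin{equation}\label{lbound}
l\ge2\log\frac{3NR}{\epsilon},
\end{equation}
the pattern $\Omega$ is finitely completable with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
We first pass to a subtensor. Start from $n_i'=r_i$ for $i>j$. Raise these numbers one unit at a time, keeping $n_i'\le n_i$, and stop as soon as $M'=\prod_{i>j}n_i'$ is at least $NR-\sigma$. Initially $M'=R$, and each step at most doubles it, so $M'\le2NR$. Also
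\[
\sum_{i>j}n_i'r_i=\sum_{i>j}\frac{n_i'}{r_i}\,r_i^2\le\frac{M'}{R}\,\sigma\le M' .
\]
The leading subtensor with these side lengths therefore has $D'\le NR-\sigma+M'\le\min\{2M',3NR\}$ parameters. By Theorem \ref{ber} and Lemma \ref{field}, its entries are all algebraic over $K_\Omega$, except with probability at most
\[
D'\exp(-lM'/D')\le3NR\exp(-l/2)\le\epsilon .
\]

The subtensor contains the corner. Each $(i,x)$-arm of the whole tensor consists of $R/r_i\ge\sigma/r_i\ge r_i$ entire columns, and each column contains an observed entry. By Lemma \ref{cross}, the corner and $\Omega$ together generate $K$. So $K$ is algebraic over $K_\Omega$.
\end{proof}

\begin{remark}
Theorem 5 of \cite{AAW} has $j=1$, the hypotheses of Theorem \ref{col}, two further hypotheses, and the threshold
\[
l>6\log N+2\log\frac{2\max\{\sigma,R-\sigma\}}{\epsilon}+4 .
\]
This implies \eqref{lbound}, since $2\max\{\sigma,R-\sigma\}\ge R$ and $4>2\log3$. So Theorem \ref{col} contains that theorem. In contrast, a threshold $p<1$ for independent sampling must depend on $n_d$, which those in \cite[Corollaries 2 and 3]{AAW} do not. If $n_d\to\infty$ with everything else fixed, then with probability tending to one some slice $e_d=x$ is not observed at all.
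\end{remark}

\section{Probabilistic Guarantees for Unique Completability}\label{secuni}

Once $K$ is algebraic over the observed entries, we apply Lemma \ref{avg} a second time, now to the degree. The starting value is controlled by a B\'ezout-type bound, for which we recall the classical counting proof.

\begin{lemma}\label{deg}
If $K$ is algebraic over $K_S$, then $[K:K_S]\le(d+1)^D$.
\end{lemma}

\begin{proof}
Choose algebraically independent entries $f_1,\dots,f_D$ in $S$. They have degree at most $d+1$ in $\theta$. Let $h_1,\dots,h_s$ be a basis of $K$ over $\mathbb R(f_1,\dots,f_D)$. After clearing a common denominator, the $h_i$ are polynomials, say of degree at most $c$. The products $h_if^\alpha$ with $|\alpha|\le t$ are linearly independent over $\mathbb R$, so
\[
s\binom{t+D}{D}\le\binom{(d+1)t+c+D}{D}.
\]
Letting $t\to\infty$ gives $[K:K_S]\le s\le(d+1)^D$.
\end{proof}

\begin{theorem}\label{uni}
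The pattern $\Omega$ is uniquely completable with probability at least $1-\epsilon$ in each of the following cases:

(a) independent sampling with $\displaystyle p\ge\frac{2D}{n_1\cdots n_d}\log\frac{(d+1)D}{\epsilon}$;

(b) column sampling with $j\ge1$, $\sigma\le R$, $M\ge NR-\sigma$ and $\displaystyle l\ge1+4\log\frac{3(d+1)NR}{\epsilon}$.
\end{theorem}

\begin{proof}
We may assume that $\Omega$ contains two independent samples $\Omega_1,\Omega_2$, each with parameter $p/2$ in case (a) or $\lfloor l/2\rfloor$ in case (b). Let $\mu$ be the expected size of each. By Theorem \ref{ber}, $K$ is algebraic over $K_{\Omega_1}$ except with probability at most $D\exp(-\mu/D)$. Given such an $\Omega_1$, Lemmas \ref{avg} and \ref{deg} give
\[
\mathbb E\log_2[K:K_{\Omega_1\cup\Omega_2}]\le D\log_2(d+1)\exp(-\mu/D).
\]
The logarithm on the left is at least $1$ unless the two fields are equal. Since $1+\log_2(d+1)\le d+1$, we obtain
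\[
\Pr(K_\Omega\ne K)\le(d+1)D\exp(-\mu/D).
\]
With Lemma \ref{field}, this proves (a). For (b), apply the same bound to the subtensor in the proof of Theorem \ref{col}. Its entries all lie in $K_\Omega$, except with probability at most $3(d+1)NR\exp(-(l-1)/4)\le\epsilon$. Lemma \ref{cross} then gives $K_\Omega=K$, as in that proof.
\end{proof}

The threshold in (b) has a smaller coefficient of $\log N$ than the one claimed in \cite[Lemma 11]{AAW}, but larger coefficients of $\log R$ and $\log(1/\epsilon)$. So it does not imply that lemma for all parameters.

\section{Numerical Comparisons}\label{num}

Consider the $900\times900\times900\times900$ tensor used in \cite{AAW}, with $j=1$, $r_2=r_3=r_4=10$ and $\epsilon=10^{-4}$. Here $D=926{,}700$, so any finitely completable pattern contains more than a fraction $1.4\times10^{-6}$ of the entries. Theorem \ref{ber} guarantees finite completability at $p=3.3\times10^{-5}$, and Theorem \ref{uni} guarantees unique completability at $p=7.0\times10^{-5}$. The corresponding thresholds stated in \cite{AAW} exceed $900^{-1/4}>0.18$.

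\section{Conclusions}\label{conc}

Condition (C) does not characterize finite completability. With one prescribed rank component it is necessary, and it is sufficient when the counted entries lie in different columns. Sufficiency follows by differentiating a minimal linear relation with respect to each of the two factors. With several components, under the intended reading, it is neither necessary nor sufficient, and we leave open the problem of a combinatorial characterization. The probabilistic guarantees do not need one. They follow from the existence of $D$ entries that generate all the others, together with the symmetry of the model.

\end{document}
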